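\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cors}[thm]{Corollary}
\newenvironment{pf}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{An approximation scheme for min-power and ordered-norm clustering in fixed dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that a set of transmitters is to be divided amongst at most $k$ cluster-heads, where $k$ is part of the input. Each transmitter pays the $\alpha$-th power of the distance to its head, and each head pays the $\alpha$-th power of the distance to its farthest transmitter. We give a deterministic polynomial-time approximation scheme for minimising the total power, for every fixed $\alpha\geq 1$, in Euclidean space of any fixed dimension and in finite metrics of bounded doubling dimension. More generally, a cluster may pay any ordered norm of the $\alpha$-th powers of its edge lengths. One algorithm therefore covers $k$-median, $k$-means, sums of powers of radii, and all the ordered-norm objectives between them. It rests on a structure theorem: at a small loss in power, and without extra heads, every network can be changed so that each cell of one of a few precomputed hierarchical partitions cuts only a bounded number of clusters. In the same spaces we can also meet separate budgets for the transmitters and the heads, each to within a factor $1+\varepsilon$.\\

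\noindent\textbf{Keywords}: {\small min-power centre, cluster-head placement, cent-dian, ordered norms, approximation schemes, doubling metrics}
\end{abstract}

\section{Introduction}
A radio with range $r$ consumes power proportional to $r^\alpha$, where $\alpha$ is the path loss exponent. Large wireless networks save power by grouping their transmitters around cluster-heads. Since communication runs both ways, a head $s$ serving a cluster $C$ accounts for a total power of
$$\sum_{x\in C}\|s-x\|^\alpha+\max_{x\in C}\|s-x\|^\alpha .$$
Brazil, Ras and Thomas \cite{brt} call the best position of $s$ the \textit{min-power centre} of $C$, and construct it in the plane for $\alpha=2$ from the farthest point Voronoi diagram. They present this as a first step towards networks with many cluster-heads.

This paper treats an arbitrary number $k$ of heads, so that the clusters must be chosen together with their centres. As in \cite{brt}, only links between a head and its own transmitters are charged. The second term above changes the nature of the problem. A transmitter need not belong to its nearest head, because the cost of adding it to a cluster depends on the other members.

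We work with a more general cost. Given weights $w_1\geq w_2\geq\cdots\geq 0$, a cluster whose distances to its head are $e_1\geq e_2\geq\cdots$ pays $\sum_i w_ie_i^\alpha$. The weights $(2,1,1,\ldots)$ give the min-power problem. The weights $(1,1,\ldots)$ give $k$-median when $\alpha=1$ and $k$-means when $\alpha=2$, and $(1,0,0,\ldots)$ gives the sum of the $\alpha$-th powers of the radii. The weights $(1,1-\lambda,1-\lambda,\ldots)$ charge each cluster its \textit{cent-dian} cost, the usual compromise between efficiency and equity in facility location (see \cite{brt,ohs}).

Polynomial-time approximation schemes are known at the two ends of this family. They were found for planar $k$-median in \cite{arr}, and for $k$-means and other exponents in fixed dimension in \cite{ckm,frs}, later with near-linear running time \cite{cfs}. These results give only a factor of $2+\varepsilon$ for the min-power problem. For sums of powers of radii there is a scheme in fixed Euclidean dimension \cite{bil}, and Grandoni, Gupta and Yadav \cite{ggy} have recently given one for $\alpha=1$ in all metrics. The whole family, with $\alpha=1$, was introduced by Herold, Kipouridis and Spoerhase as $(\mathrm{Ord},\mathcal{L}_1)$-clustering. In general metrics they obtain a factor of $13.5+\varepsilon$ for weights in $\{0,1\}$ \cite{hks1} and $O(\log n)$ for arbitrary weights \cite{hks2}. We know of no earlier approximation scheme for the family, or for the min-power problem with $k$ in the input, even in the plane.

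We give a deterministic scheme for all weights, whenever $\alpha\geq 1$ and the Euclidean or doubling dimension are fixed. It never uses more than $k$ heads. Unless $\mathrm{P}=\mathrm{NP}$, neither the approximation nor the bound on dimension can be dropped, since $k$-means is NP-hard in the plane \cite{mnv} and APX-hard in high dimension \cite{acks}.

The closest method is that of Cohen-Addad, Feldmann and Saulpic \cite{cfs}. They take a random hierarchical partition, repair the few badly cut points with the help of an approximate solution, and make room for new centres by deleting old ones as in \cite{ckm}. We keep this outline. With ordered norms, however, a good solution may cover by one large cluster a region that the optimum divides into many small ones, and it then says little about the scale at which a transmitter is served. We replace the approximate solution by a system of \textit{hubs} determined by the density of the transmitters. A badly cut group is then either expensive enough to pay for a new head, or so small compared with the population of a nearby hub that it can follow one of that hub's transmitters at little cost.

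Section \ref{secDef} gives definitions and the inequalities used to move transmitters between clusters. Section \ref{secGeo} constructs the hubs and the partitions. The structure theorem is proved in Section \ref{secStr} and turned into an algorithm in Section \ref{secAlg}. Section \ref{secBi} treats the version with two budgets.

\section{Definitions and analytical properties}\label{secDef}
Let $V=X\cup S$ be a finite metric space, where $X$ is a set of $n\geq 2$ \textit{transmitters} and $S$ is a set of permitted \textit{sites}. (Freely placed heads are dealt with in Corollary \ref{corEuc}.) We write $|xy|$ for distance and $|xS|$ for the distance from $x$ to $S$. We scale so that all non-zero distances lie in $[1,\Delta]$, where $\Delta\geq 2$.

The space has \textit{doubling constant} $\Lambda$ if every ball is covered by $\Lambda$ balls of half its radius. A ball of radius $2^jr$ then contains at most $\Lambda^{j+1}$ points that are pairwise more than $r$ apart; we call this the \textit{packing bound}. Throughout, $\alpha\geq 1$ and the integer $\Lambda$ are fixed, and constants in $O(\cdot)$ depend on them alone. Real arithmetic, including powers and roots, is taken to have unit cost. The parameter $\eta\in(0,1/2]$ will be a small constant multiple of the desired error $\varepsilon$.

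Let $w_1\geq\cdots\geq w_n\geq 0$ be given, put $w_i=w_n$ for $i>n$, and let $W(m)=w_1+\cdots+w_m$. The function $W$ is concave and $W(0)=0$, so $W$ is subadditive and $W(m)/m$ is non-increasing. Suppose that each element $x$ of a finite set $A$ has a length $e(x)\geq 0$. Let $e_1\geq e_2\geq\cdots$ be these lengths in order, and let $N(t)=|\{x\in A:e(x)>t\}|$ be their \textit{counting function}. We put
\begin{equation}\label{eqP}
P_A(e)=\sum_i w_ie_i^\alpha=\int_0^\infty W(N(t))\,d(t^\alpha).
\end{equation}
When $e(x)=|xs|$ we write $P(s,A)$ for this quantity.

\bigskip
\noindent\textbf{Definition:} A \textit{network} $G$ is a list of $|G|$ stars $(s,C)$, whose \textit{heads} $s$ belong to $S$ and whose \textit{clusters} $C$ partition $X$. Its \textit{power} is $P(G)=\sum P(s,C)$. The \textit{ordered min-power problem} asks, given $V$, $w$ and $k\leq n$, for a network of least power with $|G|\leq k$.

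\begin{lem}\label{lemBasic}
Let $\Theta$ be a set of positive numbers, any two of which differ by a factor of at least $2$.
\begin{enumerate}
\item[(a)] $P_A(e)$ is monotone in $A$ and $e$, and $P_{A\cup B}(e)\leq P_A(e)+P_B(e)$.
\item[(b)] $P_A(e+r)\leq(1+\eta)^\alpha P_A(e)+(2/\eta)^\alpha P_A(r)$ for all lengths $e$ and $r$.
\item[(c)] $\sum_{t\in\Theta}t^\alpha W(N(t))\leq 2P_A(e)$.
\item[(d)] If $A$ is divided into pieces by length, at the thresholds in $\Theta$, then the powers of the pieces sum to at most $P_A(e)+\sum_{t\in\Theta}t^\alpha W(N(t))$.
\end{enumerate}
\end{lem}
\begin{pf}
Part (a) follows from (\ref{eqP}). For (b), note that $(e+r)^\alpha\leq(1+\eta)^\alpha e^\alpha+(2/\eta)^\alpha r^\alpha$ pointwise. The ordered sum is the maximum, over all orderings, of a linear function of the $\alpha$-th powers, and is therefore subadditive in them. For (c), the intervals $(t/2,t]$ are disjoint, and each contributes at least $\frac12t^\alpha W(N(t))$ to (\ref{eqP}). For (d), the piece with lengths in $(t,t']$ has power at most $t^\alpha W(N(t))+\int_t^{t'}W(N(v))\,d(v^\alpha)$, and the first term is absent for a piece lying below all thresholds.
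\end{pf}

It will be convenient to overestimate lengths and to allow centres outside $S$.

\bigskip
\noindent\textbf{Definition:} A \textit{layout} $H$ on $Y\subseteq X$ is a list of stars $(u,C)$, with \textit{centres} $u\in V$ and possibly empty clusters partitioning $Y$, together with lengths satisfying $e(x)\geq|xu|+|uS|$ for $x\in C$. Its power is $P(H)=\sum P_C(e)$. If $x$ lies in a cluster with counting function $N$, then its \textit{price} is
$$p(x)=\int_0^{e(x)}w_{N(t)+1}\,d(t^\alpha).$$

We write $p(A)=\sum_{x\in A}p(x)$. A network with its true lengths is a layout. Conversely, moving each centre to a nearest site turns a layout on $X$ into a network with the same clusters and no more power.

\begin{lem}\label{lemPrice}
Let $H$ be a layout on $Y$. Then $p(Y)\leq P(H)$, and for any $Y'\subseteq X$ and any map $g:Y'\to Y$,
$$\sum_{C}P_{g^{-1}(C)}(e\circ g)\leq P(H)+\sum_{x\in Y'}p(g(x))-p(Y),$$
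where the first sum is over the clusters of $H$.
\end{lem}
\begin{pf}
Let $N$ and $N'$ be the counting functions of $C$ and $g^{-1}(C)$. Then $p(C)=\int Nw_{N+1}\,d(t^\alpha)$ and $\sum_{x\in g^{-1}(C)}p(g(x))=\int N'w_{N+1}\,d(t^\alpha)$. By concavity, $Nw_{N+1}\leq W(N)$ and
\begin{equation}\label{eqTan}
W(N')\leq W(N)+w_{N+1}(N'-N).
\end{equation}
Integrate these inequalities and sum over $C$.
\end{pf}

Let $A\subseteq X$ and $y\in Y$, and suppose that $r(x)\geq|xy|$ for $x\in A$. We say that $A$ \textit{follows} the \textit{guide} $y$ with \textit{detour} $r$ if each $x\in A$ leaves its present cluster, if it has one, and joins that of $y$ with length $e(y)+r(x)$. By the triangle inequality the result is again a layout.

\begin{lem}\label{lemFollow}
Let disjoint sets $A_j$ follow guides $y_j\in Y\setminus\bigcup_lA_l$ in a layout $H$ on $Y$, with detour $r$. Then the new layout has power at most
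$$(1+\eta)^\alpha\Big(P(H)+\sum_j|A_j|\,p(y_j)\Big)+(2/\eta)^\alpha\sum_jP_{A_j}(r).$$
\end{lem}
\begin{pf}
Put $g=y_j$ on $A_j$, and put $g(x)=x$ and $r(x)=0$ on the rest of $Y$. The new lengths are $e\circ g+r$. Apply Lemma \ref{lemBasic}(b) to each new cluster. Bound the first terms by Lemma \ref{lemPrice} and the second terms by Lemma \ref{lemBasic}(a).
\end{pf}

These three lemmas hold for all non-increasing, non-negative weights. From now on we scale so that $w_1=1$. We also assume that $w_n>0$, so that $W$ is strictly increasing. This loses nothing, since replacing each $w_i$ by $\max\{w_i,\eta/n\}$ multiplies the power of any star by a factor between $1$ and $1+\eta$.

\section{The geometry of hubs and cells}\label{secGeo}
Fix a number $z>0$, which should be thought of as the value of one cluster-head. For $y\in V$ let $B(y,r)=\{x\in X:|xy|\leq r\}$ and
$$\rho(y)=\min\{r>0:\ r^\alpha W(|B(y,r)|)\geq z\}.$$
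This is an ordered-norm analogue of the radius of Mettu and Plaxton \cite{mp}, and the selection rule below is also modelled on theirs. Since $B(y,r)\subseteq B(y',r+|yy'|)$, we have $\rho(y')\leq\rho(y)+|yy'|$.

For a star $(s,C)$, let $C'$ be the set of $x\in C$ with $|xs|<\rho(s)$ and let $C''=C\setminus C'$. By the minimality of $\rho(s)$ and by (\ref{eqP}),
\begin{equation}\label{eqNear}
\rho(s)^\alpha W(|C'|)\leq z,\qquad \rho(s)^\alpha W(|C''|)\leq P(s,C).
\end{equation}
Consequently
\begin{equation}\label{eqShift}
P_C(e)=O(z+P(s,C))\quad\mbox{whenever } e(x)\leq|xs|+16\rho(s)\mbox{ on } C.
\end{equation}

\noindent\textbf{Definition:} Scan $V$ in order of non-decreasing $\rho$, and declare $y$ to be a \textit{hub} unless an earlier hub lies within distance $8\rho(y)$. The \textit{core} of a hub $h$ is $K_h=B(h,\rho(h))$, and its \textit{zone} is $Z_h=\{y\in V:|yh|\leq 4\rho(h)\}$. For each $y\in V$ we fix a nearest hub $h(y)$.

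\begin{lem}\label{lemHub}
\begin{enumerate}
\item[(a)] For every $y\in V$ there is a hub $\hat h(y)$ with $\rho(\hat h(y))\leq\rho(y)$ and $|y\,\hat h(y)|\leq 8\rho(y)$. Hence $|y\,h(y)|\leq 8\rho(y)$ and $\rho(h(y))\leq 9\rho(y)$.
\item[(b)] Distinct hubs satisfy $|hh'|>8\max\{\rho(h),\rho(h')\}$. Hence $h(y)=h$ for all $y\in Z_h$, and the zones are disjoint.
\item[(c)] $\rho(h)^\alpha W(|K_h|)\geq z$ for every hub $h$.
\end{enumerate}
\end{lem}
\begin{pf}
The first claims of (a) and (b) restate the selection rule, and (c) restates the definition of $\rho$. The rest follows from the triangle inequality and from $\rho(y')\leq\rho(y)+|yy'|$.
\end{pf}

We next build a hierarchical partition in which, at all sufficiently large scales, each point stays with its nearest hub. We start from a standard tree of nets with variable radii (compare \cite{hk,tal}). A set $Q$ is said to \textit{cut} a set $A$ if $A$ has points both inside and outside $Q$.

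Let $\mu=2\Lambda^3$ and $a=10\mu$. For each integer $i$ let $V_i$ be a maximal subset of $V$ whose points are pairwise more than $a^i$ apart. Let $b$ be a positive integer, to be chosen later. A \textit{shift} is a sequence $(\beta_i)_{i\in\mathbb{Z}}$ of period $b$ with values in $\{1,1+\frac1\mu,\ldots,2-\frac1\mu\}$, so there are $\mu^b$ shifts.

Fix a shift and a linear order on $V$. For $i<0$ put $\pi_i(y)=y$. For $i\geq 0$ let $\pi_i(y)$ be the first point of $V_i$ within distance $\beta_ia^i$ of $\pi_{i-1}(y)$. Then $\pi_{i-1}(y)$ determines $\pi_i(y)$, and summing a geometric series gives $|y\,\pi_i(y)|\leq 3a^i$.

\bigskip
\noindent\textbf{Definition:} Let $f(y)$ be the least integer $i$ with $a^i\geq\max\{|y\,h(y)|,\,4\rho(h(y))\}$. The \textit{label} of $y$ at level $i$ is
$$\pi_i(h(y))\ \mbox{ if } i\geq f(y),\qquad \big(f(y),\ \pi_{f(y)}(h(y)),\ \pi_i(y)\big)\ \mbox{ if } i<f(y).$$
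A \textit{cell} of level $i$ is a maximal set of points with the same label at level $i$. The cells of all levels form the \textit{hierarchy} determined by $z$ and the shift.

\bigskip
For $s\in V$ we also put $R(s,i)=\{y\in V:\ 36(|ys|+\rho(s))\leq a^i\}$.

\begin{lem}\label{lemCell}
\begin{enumerate}
\item[(a)] A cell of level $i$ has diameter at most $8a^i$. It is the union of at most $\Gamma=O(1)$ cells of level $i-1$, called its children.
\item[(b)] Each cell cuts $O(1)$ zones.
\item[(c)] If $y\in R(s,i)$ then $\rho(h(y))\leq a^i$ and $|s\,h(y)|\leq a^i$, and the level-$i$ cell of $y$ contains $Z_{h(y)}$. The set $R(s,i)$ meets $O(1)$ cells of level $i$.
\item[(d)] For a uniformly random shift, $R(s,i)$ meets more than one cell of level $i+b$ with probability at most $2^{-b}$.
\end{enumerate}
\end{lem}
\begin{pf}
(a) A point $y$ is within $4a^i$ of its level-$i$ label if $i\geq f(y)$, and within $3a^i$ of the last entry of that label otherwise. This gives the diameter. The label at level $i-1$ determines the label at level $i$, so the partitions are nested. Within one cell of level $i$, all level-$(i-1)$ labels that are triples agree in their first two entries. A child is therefore specified by the kind of its label and by a point of $V_{i-1}$ within $O(a^i)$ of the cell. The packing bound applies.

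(b) On $Z_h$ we have $h(y)=h$ and $f(y)=f(h)$. A cell that cuts $Z_h$ therefore has level less than $f(h)$, and its label determines $f=f(h)$ and $\pi_f(h)$. The hubs with these two values lie within $3a^f$ of one point. They satisfy $4\rho(h)>a^{f-1}$, so by Lemma \ref{lemHub}(b) they are pairwise more than $2a^{f-1}$ apart. Hence there are $O(1)$ of them.

(c) We have $\rho(y)\leq|ys|+\rho(s)\leq a^i/36$. Lemma \ref{lemHub}(a) gives the two inequalities, and also $f(h(y))\leq f(y)\leq i$. So $y$ and all points of $Z_{h(y)}$ have the label $\pi_j(h(y))$ at every level $j\geq i$. For $j=i$ this is a point of $V_i$ within $4a^i$ of $s$, and there are $O(1)$ such points.

(d) By the proof of (c), it is enough that for some $j\in\{i+1,\ldots,i+b\}$ the map $\pi_j$ be constant on the ball of radius $a^{j-1}$ about $s$. If $j\leq 0$ this ball is a single point. Otherwise $\pi_{j-1}$ maps it into the set $T$ of points of $V_{j-1}$ within $4a^{j-1}$ of $s$, and $T$ does not depend on the shift. It suffices that no ball of radius $\beta_ja^j$ about a point of $V_j$ cuts $T$.

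Only the at most $\Lambda^3$ points of $V_j$ within $4a^j$ of $s$ can be centres of such balls. The possible radii are $10a^{j-1}$ apart and $T$ has diameter at most $8a^{j-1}$, so each of these points excludes at most one value of $\beta_j$. Thus at least half of the values of $\beta_j$ succeed, whatever the other terms of the shift. Finally, $\beta_{i+1},\ldots,\beta_{i+b}$ are independent.
\end{pf}

We shall only use hierarchies in which $z$ is a power of $2$ in $[1/(2n),\,n\Delta^\alpha]$, and we call these values of $z$ \textit{admissible}. For them $\rho\leq n\Delta$, so $V$ itself is a cell at some level $O(\log(n\Delta))$. The cells of level $-1$ are single points.

Let $\delta(x,y)$ be the infimum of $a^i$ over the levels $i$ at which $x$ and $y$ share a cell. Since the cells are nested, $\delta(x,u)\leq\max\{\delta(x,y),\delta(y,u)\}$. A layout is \textit{$L$-aligned} if $\delta(x,u)\leq L\,e(x)$ for each of its stars $(u,C)$ and each $x\in C$.

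\section{The structure of near-optimal networks}\label{secStr}
Let $G_0$ be any network, with non-empty clusters and power $P_0>0$. Note that $1\leq P_0\leq n\Delta^\alpha$. We modify $G_0$ in three stages. The first releases some heads, the second spends them on aligning the network with a hierarchy, and the third reduces the number of clusters that any cell cuts.

A hub $h$ is \textit{occupied} in a network $G$ if some head lies within $2\rho(h)$ of it. The \textit{surplus} $U_z(G)$ is $|G|$ minus the number of occupied hubs. A head occupies at most one hub, so deleting heads never increases the surplus.

\begin{lem}\label{lemRoom}
There are an admissible $z$ and a network $G_1$ with
$$P(G_1)\leq(1+O(\eta))P_0,\qquad U_z(G_1)\leq 6P_0/z,\qquad |G_1|\leq|G_0|-\lfloor\eta^{\alpha+1}P_0/z\rfloor .$$
\end{lem}
\begin{pf}
First let $z$ be arbitrary, and let $p$ denote prices in $G_0$. Group the stars $(s,C)$ according to the hub $\hat h(s)$, and in each group choose a \textit{leader} with least $\rho(s)$. Call a star \textit{costly} if its power exceeds $z/2$, and a hub $h$ costly if $p(K_h)>z$. There are at most $2P_0/z$ costly stars and, since the cores are disjoint, at most $P_0/z$ costly hubs. Call a star \textit{removable} if it is not costly and is not the leader of an occupied or costly hub. At least $U_z(G_0)-3P_0/z$ stars are removable. We show how to empty such a star $(s,C)$ into another star, its \textit{target}.

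If the star is not a leader, its target is the leader of its group. The head $s'$ of the leader satisfies $|ss'|\leq 16\rho(s)$. By Lemma \ref{lemBasic}(a) and (\ref{eqShift}), giving $C$ to $s'$ adds at most $P(s',C)=O(z)$ to the power.

Suppose instead that the star is the leader of $h$. As $h$ is unoccupied, all points of $K_h$ are farther than $\rho(h)$ from $s$. If $C$ contained half of $K_h$ then $P(s,C)>\frac12\rho(h)^\alpha W(|K_h|)\geq z/2$, which is false. So some $y\in K_h\setminus C$ has $p(y)\leq 2z/|K_h|$. Since $\rho(h)\leq\rho(s)$ and $W$ is strictly increasing, (\ref{eqNear}) and Lemma \ref{lemHub}(c) give $|C'|,|C''|\leq|K_h|$. Hence $|C|\,p(y)\leq 4z$. Also $|sy|\leq 9\rho(s)$, so $P(y,C)=O(z)$ by (\ref{eqShift}). We let $C$ follow $y$ with detour $r(x)=|xy|$, and the target is the star of $y$.

Join each removable star to its target. No subgraph of this graph has more edges than vertices, so it is $3$-colourable. Hence there is a set of at least $U_z(G_0)/3-P_0/z$ removable stars that contains none of their targets. To remove any $m$ of them, empty the leaders by Lemma \ref{lemFollow} and then empty the others. The resulting network has power at most
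\begin{equation}\label{eqRemove}
(1+\eta)^\alpha P_0+O(\eta^{-\alpha}mz).
\end{equation}

Now let $z$ be the largest power of $2$ such that $z\leq P_0$ and $U_z(G_0)\leq 6P_0/z$. Every $z\leq P_0/n$ satisfies both conditions, so this $z$ is admissible. Put $m=\lfloor\eta^{\alpha+1}P_0/z\rfloor$. If $2z>P_0$ then $m=0$ and we take $G_1=G_0$. Otherwise $U_{2z}(G_0)>3P_0/z$, and the argument above, applied with $2z$ in place of $z$, provides at least $P_0/(2z)\geq m$ stars that can be removed together. Removing $m$ of them gives $G_1$, whose power is bounded by (\ref{eqRemove}).
\end{pf}

Fix $z$ and $G_1$ as in this lemma. A \textit{local star} of a hub $h$ is a star $(s,I)$ with $s\in S$ and $I\cup\{s\}\subseteq Z_h$.

\begin{lem}\label{lemAlign}
There are $b=O(1/\eta)$ and $L=2^{O(1/\eta)}$, depending only on $\eta$, $\alpha$ and $\Lambda$, with the following property. For some shift, $X$ can be divided between an $L$-aligned layout and a family of local stars, at most one for each hub. Together they use at most $|G_0|$ distinct centres and have power at most $(1+O(\eta))P_0$.
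\end{lem}
\begin{pf}
\textit{Step 1: the local stars.} For each occupied hub $h$ choose a star of $G_1$ whose head $s_h$ is within $2\rho(h)$ of $h$, and call it \textit{resident}. Let $q=\lceil 1/\eta\rceil$. By Lemma \ref{lemBasic}(c),(d) there is a $\tau\in\{2^{-1},\ldots,2^{-q}\}$ such that dividing every resident cluster at length $\tau\rho(h)$ adds at most $2\eta P(G_1)$ to the power. The inner pieces, with their heads $s_h$, are our local stars. Let $Y$ be the set of remaining transmitters, and let $H_0$ be the restriction of $G_1$ to $Y$, with all heads retained.

For $x\in Y$ with head $s$, put $D(x)=|xs|+\rho(s)$. In a resident star $\rho(s)\leq 3\rho(h)$ and $|xs|>\tau\rho(h)$, so $D(x)\leq 4|xs|/\tau$. There are at most $6P_0/z$ other stars, and (\ref{eqShift}) applies to each of them. Summing over the clusters of $H_0$ we obtain
\begin{equation}\label{eqD}
\sum_CP_C(D)\leq MP_0,
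\end{equation}
where $M=2^{O(1/\eta)}$ depends only on $\eta$, $\alpha$ and $\Lambda$, and $M\geq 1$.

\medskip
\textit{Step 2: the shift.} The \textit{ring} of level $i$ of a star $(s,C)$ of $H_0$ is the set of $x\in C$ with $a^{i-1}<36D(x)\leq a^i$. A non-empty ring lies in $R(s,i)$, and so does $s$. Give any subset $A$ of this ring the \textit{weight} $\omega(A)=a^{i\alpha}W(|A|)$. By Lemma \ref{lemBasic}(c) and (\ref{eqD}), the rings have total weight $O(MP_0)$.

A ring is \textit{broken} if it is not contained in the level-$(i+b)$ cell of $s$. Its non-empty intersections with cells of level $i$ are then called \textit{fragments} of level $i$. By Lemma \ref{lemCell}(c),(d), a ring is broken with probability at most $2^{-b}$ and has $O(1)$ fragments. So for some shift the total weight $\Omega$ of all fragments is $O(2^{-b}MP_0)$. We choose $b=O(1/\eta)$ large enough that, for this shift,
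\begin{equation}\label{eqOmega}
\Omega\leq\eta^{\alpha+2}P_0/3 .
\end{equation}

\medskip
\textit{Step 3: new centres.} Call a fragment $A$ \textit{light} if $\omega(A)\leq z$. Suppose that $A$ is light and of level $i$, and that $h=h(x)$ for some $x\in A$. Then $\rho(h)\leq a^i$, so $a^{i\alpha}W(|K_h|)\geq z\geq\omega(A)$. It follows that $|A|\leq|K_h|$ and, by concavity,
\begin{equation}\label{eqLight}
\frac{|A|}{|K_h|}\leq\frac{W(|A|)}{W(|K_h|)}\leq\frac{\omega(A)}{z}.
\end{equation}

Assign every fragment $A$ to the hub $h_A=h(x)$ of one of its points. Call a hub \textit{busy} if the fragments assigned to it have total weight more than $\eta z$. Call it \textit{depleted} if at least half of its core lies in light fragments. There are at most $\Omega/(\eta z)$ busy hubs.

If a light fragment $A$ meets $K_h$ then (\ref{eqLight}) applies, by Lemma \ref{lemHub}(b). Therefore
$$\sum_h\frac{|A\cap K_h|}{|K_h|}\leq\sum_h\frac{|A\cap K_h|}{|A|}\cdot\frac{\omega(A)}{z}\leq\frac{\omega(A)}{z}.$$
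Summing over light fragments shows that there are at most $2\Omega/z$ depleted hubs. We open a new star centred at each busy or depleted hub. By (\ref{eqOmega}) their number is an integer not exceeding $\eta^{\alpha+1}P_0/z$, so by Lemma \ref{lemRoom} there are now at most $|G_0|$ centres.

\medskip
\textit{Step 4: a partial layout.} Each $x$ in an unbroken ring keeps its head $s$ and receives the length $e(x)=|xs|+\sigma D(x)$, where $\sigma=\eta^2M^{-1/\alpha}$. By Lemma \ref{lemBasic}(b) and (\ref{eqD}) this adds $O(\eta)P_0$ to the power. If the ring has level $i$ then
$$\delta(x,s)\leq a^{i+b}\leq 36a^{b+1}D(x)\leq L\,e(x),\qquad\mbox{where } L=36a^{b+1}/\sigma .$$

Next let $A$ be a fragment of level $i$ whose hub $h_A$ is busy, depleted or occupied. Give $A$ to the new or resident star of $h_A$, with all lengths equal to $9a^i$. By Lemma \ref{lemCell}(c) the centre $u$ of this star lies in the level-$i$ cell containing $A$, and $|uS|\leq a^i$. So these lengths are permitted, and $\delta(x,u)\leq a^i$ on $A$. These fragments add at most $9^\alpha\Omega$ to the power.

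We now have an $L$-aligned layout $H_1$ on a set $Y_1\subseteq Y$, with $P(H_1)\leq P(H_0)+O(\eta)P_0$. Let $p$ denote its prices.

\medskip
\textit{Step 5: the remaining fragments.} Each remaining fragment is assigned to a hub $h$ that is not busy, depleted or occupied. In particular, all remaining fragments are light. The core of such a hub meets no local star, so more than half of it lies in $Y_1$. Choose $y_h\in K_h\cap Y_1$ with $p(y_h)\leq 2p(K_h\cap Y_1)/|K_h|$.

Let each remaining fragment $A$, of level $i$ say, follow $y_{h_A}$ with detour $8a^i$. The guide lies in the same level-$i$ cell as $A$. So the detour is permitted, and the layout remains $L$-aligned: if $u$ is the centre of the guide then $\delta(x,u)\leq\max\{a^i,L\,e(y_{h_A})\}$ on $A$. By (\ref{eqLight}), and since these hubs are not busy,
$$\sum_A|A|\,p(y_{h_A})\leq\sum_h2p(K_h\cap Y_1)\sum_{A:\,h_A=h}\frac{\omega(A)}{z}\leq 2\eta P(H_1).$$
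By Lemma \ref{lemFollow} and (\ref{eqOmega}), the final layout on $Y$ has power at most
$$(1+\eta)^\alpha(1+2\eta)P(H_1)+(16/\eta)^\alpha\Omega\leq P(H_0)+O(\eta)P_0 .$$
By Step 1, $H_0$ and the local stars together have power at most $(1+2\eta)P(G_1)$, and the lemma follows.
\end{pf}

In an aligned layout, an edge that leaves a cell is not much shorter than the scale of that cell. The next lemma uses this to bundle such edges at both of their ends. A star $(u,C)$ \textit{crosses} a cell if the cell cuts $C\cup\{u\}$.

\begin{lem}\label{lemThin}
Let $H$ be an $L$-aligned layout on $Y$, where $1\leq L\leq 2^{O(1/\eta)}$. Then there is a layout on $Y$ with the same centres, and with power at most $(1+O(\eta))P(H)$, in which every cell is crossed by at most $2^{O(1/\eta)}$ stars.
\end{lem}
\begin{pf}
Throughout, $e$ denotes lengths in $H$. We merge stars that have the same centre. A transmitter of length $0$ coincides with its centre and affects neither the power nor the crossings, so we may assume that $e>0$. Let $q=\lceil 1/\eta\rceil$, let $l$ be the least integer with $16a^{-l}\leq\eta$, and put $\nu=q+l+\lceil\log_aL\rceil=O(1/\eta)$.

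\medskip
\textit{Bundling at the centres.} Divide every cluster at the lengths $a^j$, where $j$ runs through one residue class modulo $q$. By Lemma \ref{lemBasic}(c),(d) the class can be chosen so that this adds at most $2\eta P(H)$. Give each piece with centre $u$ and lengths in $(a^j,a^{j+q}]$ to the first centre $u'$ of $H$, in the order on $V$, that lies in the level-$(j-l)$ cell of $u$. Merge all pieces given to the same centre.

Since $2|uu'|\leq\eta a^j$, the lengths $(1+\eta)e$ make this a layout $H'$, and $P(H')\leq(1+\eta)^\alpha(1+2\eta)P(H)$. Write $u(x)$ for the centre of $x$ in $H'$. We still have $\delta(x,u(x))\leq L\,e(x)$. Moreover:
\begin{quote}
$(*)$\quad If $e(x)>a^i/L$, then $u(x)$ is the first centre in its cell of level $i-\nu$.
\end{quote}
Indeed, the piece containing $x$ then has $a^{j+q}>a^i/L$, so that $j-l\geq i-\nu$.

\medskip
\textit{Bundling at the transmitters.} Let $p$ denote prices in $H'$. For $y\in Y$ let $Q_y$ be the cell containing $y$ at the largest level $j$ with $8a^j\leq\eta\,e(y)$. For $x\in Y$ let $g(x)$ be the point $y$ of least price such that $x\in Q_y$, with ties broken by the order on $V$. Since $x\in Q_x$, we have $p(g(x))\leq p(x)$.

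Give $x$ to the centre $u(g(x))$, with length $(1+\eta)^2e(g(x))$. This length is permitted because $|x\,g(x)|\leq\eta\,e(g(x))$. By Lemma \ref{lemPrice} the new layout has power at most
\begin{equation}\label{eqOffer}
(1+\eta)^\alpha\Big(P(H')+\sum_{x\in Y}\big(p(g(x))-p(x)\big)\Big)\leq(1+\eta)^\alpha P(H').
\end{equation}
Also $\delta(x,g(x))\leq e(g(x))$, and so $\delta(x,u(g(x)))\leq L\,e(g(x))$.

\medskip
\textit{Counting.} Let $Q$ be a cell of level $i$. It consists of at most $\Gamma^\nu$ cells of level $i-\nu$, which we call \textit{small}. A star with centre $u$ that crosses $Q$ has a transmitter $x$ such that exactly one of $x$ and $u$ is in $Q$. Then $\delta(x,u)>a^i$, and so $e(g(x))>a^i/L$.

If $u\in Q$, then $(*)$ applied to $g(x)$ shows that $u$ is the first centre of a small cell. This accounts for at most $\Gamma^\nu$ stars.

If $x\in Q$, then the level $j$ of $Q_{g(x)}$ satisfies $8a^{j+1}>\eta a^i/L$, so $j\geq i-\nu$. Thus $Q_{g(x)}$ contains the small cell of $x$. For two such transmitters $x$ and $x'$ in one small cell, each of $g(x)$ and $g(x')$ was available to both, so $g(x)=g(x')$. This accounts for at most $\Gamma^\nu$ further stars.
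\end{pf}

\begin{thm}\label{thmStr}
Fix $\alpha\geq 1$ and the doubling constant $\Lambda$, and let $0<\varepsilon<1$. There is a number $\kappa=2^{O(1/\varepsilon)}$ for which the following holds. From $X$, $S$ and $w$ one can compute a list of hierarchies in time polynomial in $|V|$, $\log\Delta$ and $\kappa$. For every network $G_0$ there are a hierarchy in the list and a network $G$ such that
$$|G|\leq|G_0|,\qquad P(G)\leq(1+\varepsilon)P(G_0),$$
and no cell of the hierarchy cuts more than $\kappa$ clusters of $G$.
\end{thm}
\begin{pf}
Let $\eta$ be a small enough constant multiple of $\varepsilon$, take $b$ from Lemma \ref{lemAlign}, and list the hierarchies for all $O(\log(n\Delta))$ admissible values of $z$ and all $\mu^b$ shifts. If $P(G_0)=0$ then every cluster is a single point, and we take $G=G_0$.

Otherwise apply Lemmas \ref{lemRoom} and \ref{lemAlign}, and apply Lemma \ref{lemThin} to the aligned layout. A local star crosses a cell only if the cell cuts its zone, so by Lemma \ref{lemCell}(b) each cell is crossed by $O(1)$ local stars. Merge all stars that have the same centre. This leaves at most $|G_0|$ stars and does not increase the power. A merged star crosses a cell only if one of its constituents does. Finally, move each centre to a nearest site, keeping the clusters as they are.
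\end{pf}

\section{The approximation scheme}\label{secAlg}
A dynamic program over a hierarchy needs a short description of each cluster that a cell cuts. We use a linear upper bound on its power. This is the proxy cost of Chakrabarty and Swamy \cite{cs}, applied to each cluster as in the layered balls of \cite{hks2}, but with finer rounding.

\bigskip
\noindent\textbf{Definition:} A \textit{tariff} is a triple $(s,c,\varphi)$, with $s\in S$, a \textit{fixed charge} $c\geq 0$ and a \textit{fee} $\varphi:X\to[0,\infty]$, such that $P(s,C)\leq c+\sum_{x\in C}\varphi(x)$ for all $C\subseteq X$.

\begin{lem}\label{lemTariff}
In time $(|V|/\eta)^{O(1/\eta)}$ one can list a set $\mathcal{T}$ of tariffs such that every star $(s,C)$ with $s\in S$ and $C\neq\emptyset$ has a tariff $(s,c,\varphi)\in\mathcal{T}$ with $c+\sum_{x\in C}\varphi(x)\leq(1+O(\eta))P(s,C)$.
\end{lem}
\begin{pf}
Let $r$ be the distance from $s$ to some transmitter, and let $m$ be a step function on $[0,r)$ with positive integer values. Put
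$$c=\int_0^r\big(W(m(t))-m(t)\,w_{m(t)+1}\big)\,d(t^\alpha),\qquad \varphi(x)=\int_0^{|xs|}w_{m(t)+1}\,d(t^\alpha),$$
with $\varphi(x)=\infty$ if $|xs|>r$. By (\ref{eqTan}) this is a tariff. Suppose that $(s,C)$ has radius $r$ and counting function $N\leq m$. Then $c+\sum_{x\in C}\varphi(x)\leq\int_0^rW(m(t))\,d(t^\alpha)$.

Let $t_j=r(1+\eta)^{-j}$, and let $J$ be the least integer with $(1+\eta)^{-J}\leq\eta/n$. Take $m=n$ on $[0,t_J)$. For $0\leq j<J$, take $m$ on $[t_{j+1},t_j)$ to be the least number of the form $\lfloor(1+\eta)^i\rfloor$ that is at least $N(t_{j+1})$. Then $N\leq m$, and $m(t)\leq(1+\eta)N(t/(1+\eta))$ on $[t_J,r)$. By concavity,
$$\int_0^rW(m(t))\,d(t^\alpha)\leq\eta r^\alpha+(1+\eta)^{\alpha+1}P(s,C),$$
and $r^\alpha\leq P(s,C)$. The function $m$ is described by a monotone sequence whose length and number of possible values are both $O(\eta^{-1}\log(n/\eta))$. There are $(n/\eta)^{O(1/\eta)}$ such sequences, and we list all of them for every $s$ and $r$.
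\end{pf}

Fix a hierarchy, from level $-1$ up to the cell $V$. Let $Q$ be a cell, let $F\subseteq\mathcal{T}$ have at most $\kappa$ elements, and let $0\leq j\leq k$. We define a value $\Phi(Q,F,j)$, which is the cost of serving $X\cap Q$ when the tariffs in $F$ have already been bought and at most $j$ more may be bought.

At level $-1$ we have $Q=\{y\}$. The value is $0$ if $y\notin X$. Otherwise it is the least of the numbers $\varphi(y)$ for tariffs in $F$ and, when $j\geq 1$, the numbers $c+\varphi(y)$ for tariffs in $\mathcal{T}$. An empty minimum is $\infty$. For a cell with children $Q_l$ we put
\begin{equation}\label{eqDP}
\Phi(Q,F,j)=\min\Big\{\sum_{(s,c,\varphi)\in F'}c+\sum_l\Phi(Q_l,F_l,j_l)\Big\},
\end{equation}
where the minimum is subject to
$$F'\subseteq\mathcal{T},\quad |F'|\leq\Gamma\kappa,\quad F_l\subseteq F\cup F',\quad |F_l|\leq\kappa,\quad |F'|+\sum_lj_l\leq j .$$

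\noindent\textbf{Algorithm}\\
\textbf{Input}: $X$, $S$, $w$, $k$ and $\varepsilon$\\
\textbf{Output}: a network with at most $k$ heads\\
\texttt{-\hspace{0.5cm}List the hierarchies of Theorem \ref{thmStr} and the tariffs $\mathcal{T}$}\\
\texttt{-\hspace{0.5cm}For every hierarchy do}\\
\texttt{-\hspace{1.5cm}Compute $\Phi$ from level $-1$ upwards, using (\ref{eqDP})}\\
\texttt{-\hspace{0.5cm}Choose a hierarchy minimising $\Phi(V,\emptyset,k)$}\\
\texttt{-\hspace{0.5cm}Place a head at the site of each tariff bought}\\
\texttt{-\hspace{0.5cm}Assign each transmitter to the head whose fee it pays}

\begin{thm}\label{thmMain}
Fix $\alpha\geq 1$ and $\Lambda$. Given a finite metric with doubling constant $\Lambda$, any weights $w_1\geq\cdots\geq w_n\geq 0$, any $k$ and any $\varepsilon\in(0,1)$, one can find deterministically, in time $(|V|\log\Delta)^{2^{O(1/\varepsilon)}}$, a network with at most $k$ heads whose power is at most $1+\varepsilon$ times the minimum for $k$ heads.
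\end{thm}
\begin{pf}
Unwinding (\ref{eqDP}) expresses $\Phi(V,\emptyset,k)$ as the fixed charges of at most $k$ tariffs, plus one fee for each transmitter under one of these tariffs. By the definition of a tariff, the output has power at most $\Phi(V,\emptyset,k)$.

Conversely, apply Theorem \ref{thmStr} to an optimal network, obtaining $G$ and a hierarchy. Give each cluster of $G$ its tariff from Lemma \ref{lemTariff}, and buy this tariff at the lowest cell containing the cluster. For a cell $Q$, let $F$ consist of the tariffs of the clusters that $Q$ cuts. A cluster bought at a cell above level $-1$ is cut by one of its children, so at most $\Gamma\kappa$ tariffs are bought there. A cluster cut by a child of $Q$ is either cut by $Q$ or bought at $Q$. These choices are therefore allowed in (\ref{eqDP}), and $\Phi(V,\emptyset,k)\leq(1+O(\eta))P(G)$. Reducing $\varepsilon$ by a constant factor gives the stated guarantee.

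A hierarchy has $O(|V|\log(n\Delta))$ cells, and each is processed in time $|\mathcal{T}|^{O(\kappa)}(k+1)^{O(1)}$.
\end{pf}

To allow heads anywhere in Euclidean space we use exponential grids, in the manner of Matou\v{s}ek \cite{mat}.

\begin{cors}\label{corEuc}
Fix $\alpha\geq 1$ and $d$. Let $X\subset\mathbb{R}^d$ have all pairwise distances in $[1,\Delta]$, and allow heads anywhere in $\mathbb{R}^d$. Then the conclusion of Theorem \ref{thmMain} holds, with running time $(n\log\Delta)^{2^{O(1/\varepsilon)}}$. In particular, the problem of placing $k$ min-power centres in the plane has a polynomial-time approximation scheme.
\end{cors}
\begin{pf}
Projection onto $\mathrm{conv}(X)$ increases no distance to $X$, so we need only consider heads in $\mathrm{conv}(X)$. Let $r_0=\eta^2/n$. For each $x\in X$ and each $r=2^ir_0\leq 2\Delta$ with $i\geq 0$, take a grid of $O(\eta^{-d})$ points that comes within $\eta r/2$ of every point of the ball of radius $r$ about $x$. Begin with $S=X$ and add the grid points in turn, skipping any that lies within $r_0$ of the current $S$. Every $s\in\mathrm{conv}(X)$ then has a site $s'$ with $|ss'|\leq\eta|sX|+2r_0$.

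A cluster of one point can be served from that point. For any larger cluster $P(s,C)\geq 2^{-\alpha}$, and Lemma \ref{lemBasic}(b) gives
$$P(s',C)\leq(1+\eta)^{2\alpha}P(s,C)+(2/\eta)^\alpha n(2r_0)^\alpha\leq(1+O(\eta))P(s,C).$$
The set $S$ has $O(n\eta^{-d}\log(n\Delta/\eta))$ points and doubling constant $2^{O(d)}$, and its largest and smallest distances have ratio $O(n\Delta/\eta^2)$. Now apply Theorem \ref{thmMain}.
\end{pf}

For $k$-median and $k$-means the scheme of \cite{cfs} is much faster than ours, and for the sum of radii the scheme of \cite{ggy} needs no bound on dimension. The gain here lies in the weights between these extremes, and in a running time that does not depend on the weights at all.

\section{A brief look at two separate budgets}\label{secBi}
Transmitters and heads often draw on different energy supplies. For a network $G$ put
$$P_{\mathrm{tr}}(G)=\sum_{(s,C)}\sum_{x\in C}|xs|^\alpha,\qquad P_{\mathrm{hd}}(G)=\sum_{(s,C)}\max_{x\in C}|xs|^\alpha .$$
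For one head in the plane with $\alpha=2$, Ohsawa \cite{ohs} describes all Pareto-optimal solutions for this pair. That problem is convex, so they are found by minimising weighted sums. With several heads convexity is lost, and Theorem \ref{thmMain} cannot simply be applied to each weighted sum. Its proof, however, controls both quantities at once.

\begin{thm}\label{thmBi}
In the setting of Theorem \ref{thmMain} or Corollary \ref{corEuc}, let budgets $E_1,E_2>0$ be given. Suppose that some network with at most $k$ heads has $P_{\mathrm{tr}}\leq E_1$ and $P_{\mathrm{hd}}\leq E_2$. Then, within the same time bound, one can find a network with at most $k$ heads that has $P_{\mathrm{tr}}\leq(1+\varepsilon)E_1$ and $P_{\mathrm{hd}}\leq(1+\varepsilon)E_2$.
\end{thm}
\begin{pf}
The site $s'$ in Corollary \ref{corEuc} does not depend on the weights, so it suffices to treat finite metrics. Let $G_0$ meet both budgets. Put $\lambda=E_1/(E_1+E_2)$ and $w=(1,1-\lambda,1-\lambda,\ldots)$. Then $P$ is the sum of the two parts $(1-\lambda)P_{\mathrm{tr}}$ and $\lambda P_{\mathrm{hd}}$, which have weights $(1-\lambda,1-\lambda,\ldots)$ and $(\lambda,0,0,\ldots)$. Also
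$$P_0=P(G_0)\leq 2(1-\lambda)E_1=2\lambda E_2 .$$

Carry out the construction of Theorem \ref{thmStr} for $w$. We claim that each part increases by at most $O(\eta)P_0$. With the exception of (\ref{eqOffer}), every modification in Section \ref{secStr} was bounded, through Lemma \ref{lemBasic} or Lemma \ref{lemFollow}, by the old power plus non-negative error terms. These lemmas also hold for each part separately. Since $W$, $P_A$ and $p$ are additive in the weights, the error terms for either part are no larger than those for $w$.

It remains to consider the sum $\sum(p(g(x))-p(x))$ in (\ref{eqOffer}). Prices do not involve the first weight, because $N(t)\geq 1$ for $t<e(x)$. So this sum is zero for the head part, and for the transmitter part it equals the sum for $w$, which is non-positive. This proves the claim. Thus the network $G$ of Theorem \ref{thmStr} exceeds each budget by a factor of at most $1+O(\eta)$.

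To find such a network, use one tariff for each site $s$ and each distance $r$ from $s$ to a transmitter. Its fixed charge is $r^\alpha$, rounded up to a multiple of $\eta E_2/k$. Its fee is $|xs|^\alpha$ if $|xs|\leq r$, and $\infty$ otherwise. Add to the arguments of $\Phi$ a bound on the total fixed charge, shared between $F'$ and the children in the same way as $j$, and minimise the fees alone. At the cell $V$ this bound is $(1+O(\eta))E_2$, so it takes $O(k/\eta)$ values. The proof of Theorem \ref{thmMain} now applies.
\end{pf}

Running through a geometric grid of budgets gives, in polynomial time, a set of networks that approximates every Pareto-optimal network to within $1+O(\varepsilon)$ in both coordinates.

\section{Conclusion}
For a fixed exponent $\alpha\geq 1$ and fixed dimension, any number of min-power centres can be placed almost optimally in polynomial time. The same is true when clusters pay an arbitrary ordered norm, and when transmitters and heads have separate budgets. These results follow from one geometric fact: a hierarchy built from the density of the transmitters decomposes a near-optimal network with boundedly many clusters cut at each cell.

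The exponent of the running time grows exponentially in $1/\varepsilon$, so the algorithm is not a practical one, and it is natural to ask for a scheme whose exponent is independent of $\varepsilon$. We have not charged for links between the heads. Our proof also relies on the integral formula (\ref{eqP}), and leaves open whether a scheme exists for every monotone symmetric norm.

\end{document}
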